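\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\TV}{TV}

\title{Condensation in two-sided unbalanced allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an unbalanced allocation of $m$ balls in which the bins are split into two sides of $n$ bins each. Every ball draws one random bin from each side and joins the fuller one, with ties broken at random. This process has the same fluid limit as Redlich's two-choice GREEDY algorithm, and for $n\ll m\ll n^{3/2}$ both spread the loads evenly over $[0,m/n]$. We show that the split process condenses when $m$ is of order $n^{3/2}$. For $m\gg n^{3/2}$, all but $o(n)$ of the bins fall into a random number of classes, and this number is bounded in probability. Loads within a class agree up to $o(m/n)$. Divided by $m/n$, the class loads converge in distribution to the zeros of a Gaussian process $G$. We find the limiting sorted loads for all $m\gg n$ simultaneously, in terms of the random differential equation $y'=G(y)$.
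\end{abstract}

\section{Introduction}

Two random choices are usually used to spread loads out, but they can also be used to pile loads up. Think of a reader who is shown two novels and buys whichever has sold more copies. Redlich \cite{redlich} studied such \emph{unbalanced} allocations with two applications in mind: lowering costs under bulk discounts, and modeling the formation of clusters. She asked for a finer description of the loads when balls greatly outnumber bins, and for variants that describe consumers.

When both novels are drawn from the whole catalogue, no clusters form. The sales figures are spread evenly between zero and twice the average. Suppose instead that there are two publishers with $n$ titles each, and that the reader is shown one title from each. The publishers are interchangeable, and the usual differential equations cannot tell the two models apart. One would expect the same outcome.

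We prove that the outcomes agree only while the number of sales is $o(n^{3/2})$. On the scale $n^{3/2}$ the symmetry between the publishers breaks. Almost all titles then gather into finitely many classes, which alternate between the publishers and persist forever. The number of classes, their sizes and their sales remain random as $n\to\infty$, and all three are given by the zeros of one Gaussian process. With probability bounded away from zero, one publisher takes almost the entire market. Under any strictly concave cost, the condensed allocation is asymptotically cheaper than the even one. The proofs use differential inequalities, random walks run backward in time, and coupling.

Section 2 defines the algorithms and reviews earlier work, and Section 3 states the results. Section 4 gives estimates for the fluid limit. The Gaussian process is constructed in Section 5, and its zeros are counted in Section 6. Section 7 follows the allocation from its first fluctuations to its final classes. Section 8 lists open questions.

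\section{Definitions and background}

All bins start empty. The following algorithm is from \cite{redlich}.

\begin{definition}
$\mathrm{GREEDY}(m,n,d)$ allocates $m$ balls, one at a time, to $n$ bins. Each ball draws $d$ bins independently and uniformly, and joins the fullest. Ties are broken uniformly at random.
\end{definition}

Our subject is its two-sided version.

\begin{definition}
$\mathrm{SPLIT}(m,n)$ allocates $m$ balls, one at a time, to two sides $A$ and $B$ of $n$ bins each. Each ball draws one bin from each side, independently and uniformly, and joins the fuller. Ties are broken by a fair coin.
\end{definition}

For $u\in(0,1]$, let $A_m(u)$ be $n/m$ times the load of the $\lceil un\rceil$th smallest bin on side $A$ after $m$ balls. Define $B_m$ likewise. We call these functions the \emph{profiles} of the sides.

The natural comparison is with $\mathrm{GREEDY}(m,2n,2)$. Its smallest $2xn$ bins hold at most $x^2m$ balls in expectation \cite[Theorem 8]{redlich}. On the other hand, a set of bins receives every ball whose two options lie in it. If $m/n\to\infty$, Hoeffding's inequality and a union bound show that with high probability every set of $2xn$ bins holds at least $(x^2-o(1))m$ balls. So the bin at quantile $u\in(0,1)$ has load $(u+o(1))m/n$. In our normalization, the profile of GREEDY tends to the identity whenever $m\gg n$.

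Placing each ball in the \emph{least} loaded option is the balanced allocation of Azar, Broder, Karlin and Upfal \cite{azar}. Drawing one option from each of several groups was studied by V\"ocking \cite{vocking}, together with asymmetric tie-breaking. In both of those algorithms the maximum load stays close to the average however many balls are placed \cite{heavy}. In physics, Ben-Naim and Redner \cite{bnr} introduced a competition model which includes two-choice GREEDY, and derived its linear profile from rate equations; see also \cite{bvr}. Rador \cite{rador} considered such competitions on graphs, chiefly rings and tori. SPLIT is the case of the complete bipartite graph, for which we know of no earlier limit theorem with $m\gg n$.

The mechanism found here has a precedent in phase separation. There an instability amplifies small noise, and interfaces appear along the zero set of a Gaussian field \cite{dopt,hlr}. We borrow the general plan of treating a linear stage and then a nonlinear stage, but use no results from those papers.

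We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the norm of $L^1[0,1]$. The letters $c$ and $C$ denote positive constants which may change from line to line. ``With high probability'' refers to $n\to\infty$.

\section{Classes of bins}

In this section we state the results. They involve a centered Gaussian process $G$ on $[0,1]$, constructed in Section 5. It has continuous paths, vanishes at $0$ and $1$, and depends on no parameters.

\begin{theorem}\label{zeros}
Almost surely $G$ has finitely many zeros
\[0=z_0<z_1<\dots<z_N<z_{N+1}=1,\]
and it changes sign at each of $z_1,\dots,z_N$. Moreover $\Pr(N=0)>0$, and $\Pr(N\ge k)>0$ for every $k$.
\end{theorem}

If $G(u)\neq0$, the equation $y'=G(y)$ with $y(0)=u$ has a unique solution $\phi_\theta(u)$, $\theta\in\R$. Indeed, in either direction of time it moves monotonically toward the next zero, and if it arrives then the sign of $G$ prevents it from leaving. Put $\phi_\theta(z_i)=z_i$, and define
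\begin{equation}\label{Phi}
\Phi_\tau(u)=\int_0^1\phi_{\tau\theta}(u)\,d\theta\qquad(\tau\in\R).
\end{equation}
Thus $\Phi_0$ is the identity. The limits $\Phi_{\infty}$ and $\Phi_{-\infty}$ send each interval $(z_{i-1},z_i)$ to its two opposite endpoints. We set $z_{-1}=0$ and $z_{N+2}=1$.

\begin{theorem}\label{main}
For each $n$, the process $(\mathrm{SPLIT}(m,n))_{m\ge1}$ can be coupled with $G$ so that the following hold.
\begin{itemize}
\item[(a)] For any $\omega=\omega(n)\to\infty$,
\[\sup_{m\ge\omega n}\Big(\|A_m-\Phi_{m/n^{3/2}}\|_1+\|B_m-\Phi_{-m/n^{3/2}}\|_1\Big)\to0\quad\text{in probability.}\]
\item[(b)] For every $\eta>0$ there is a $\tau_0$ such that, for all large $n$, the following has probability at least $1-\eta$. There are disjoint sets of bins $\mathcal C_0,\dots,\mathcal C_{N+1}$, lying on alternate sides, with
\[\sum_{i=0}^{N+1}\Big|\frac{|\mathcal C_i|}{n}-(z_{i+1}-z_{i-1})\Big|\le\eta,\]
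such that for all $m\ge\tau_0n^{3/2}$ every bin of $\mathcal C_i$ has load within $\eta m/n$ of $z_im/n$.
\end{itemize}
\end{theorem}

The numbers $z_{i+1}-z_{i-1}$ sum to $2$, so the classes omit at most $\eta n$ bins. If $\tau\ne0$ then $\Phi_\tau(u)\ne u$ for all but finitely many $u$, so $n^{3/2}$ is the exact scale of the transition. Table \ref{tab} summarizes part (a).

\begin{table}[ht]\small
\caption{Limiting profiles}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
&$n\ll m\ll n^{3/2}$&$m\sim\tau n^{3/2}$&$m\gg n^{3/2}$\\
\hline
$\mathrm{GREEDY}(m,2n,2)$&$u$&$u$&$u$\\
\hline
$\mathrm{SPLIT}(m,n)$, side $A$&$u$&$\Phi_\tau(u)$&$\Phi_\infty(u)\in\{z_i\}$\\
\hline
$\mathrm{SPLIT}(m,n)$, side $B$&$u$&$\Phi_{-\tau}(u)$&$\Phi_{-\infty}(u)\in\{z_i\}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{corollary}
Suppose $m/n^{3/2}\to\infty$, and let $\sigma_i$ be the sign of $G$ on $(z_{i-1},z_i)$. The fraction of the balls that lie on side $A$ converges in distribution to
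\[\frac12+\frac12\sum_{i=1}^{N+1}\sigma_i(z_i-z_{i-1})^2,\]
which has atoms at $0$ and $1$. If a bin of load $xm/n$ costs $f(x)$, where $f$ is a fixed continuous and strictly concave function on $[0,\infty)$, then the average cost of a bin converges in distribution to
\[\sum_{i=1}^{N+1}(z_i-z_{i-1})\,\frac{f(z_{i-1})+f(z_i)}2.\]
This is almost surely less than $\int_0^1f$, the limiting average cost under $\mathrm{GREEDY}(m,2n,2)$.
\end{corollary}
\begin{proof}
In both algorithms a given bin is an option with probability at most $1/n$. So with high probability all loads are at most $(1+o(1))m/n$. By Theorem \ref{main}(a), the two limits are $\int\Phi_\infty$ and $\frac12\int(f\circ\Phi_\infty+f\circ\Phi_{-\infty})$, which equal the displayed sums. The atoms come from the event $N=0$ and the symmetry of $G$. The last claim holds because a strictly concave function lies strictly above its chords.
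\end{proof}

\section{Loads in the fluid limit}

The aim of this section is to control the fluid limit for all times and all loads. From now on balls arrive in a Poisson process of rate $n$. We write $t$ for time and $T=t+2$. For a sequence $(f_j)_{j\ge0}$, with $f_{-1}=0$ unless stated otherwise, put
\[\nabla f_j=f_j-f_{j-1},\qquad\bar f_j=\tfrac12(f_j+f_{j-1}).\]
We often use the following \emph{comparison principle}. For a system $f_j'=q_j(t)f_{j-1}-r_j(t)f_j$ with $q_j\ge0$, a subsolution that starts below a supersolution stays below it. This follows by induction on $j$.

Let $a_j(t)$ and $b_j(t)$ be the fractions of the bins on sides $A$ and $B$ with load at most $j$. A bin of load $j$ receives balls at rate $\bar b_j$ if it is on side $A$, and at rate $\bar a_j$ if it is on side $B$. So $a_j$ has drift $-\bar b_j\nabla a_j$, and $b_j$ has drift $-\bar a_j\nabla b_j$. The fluid limit of both is the solution of
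\begin{equation}\label{fluid}
F_j'=-\bar F_j\nabla F_j=-\tfrac12(F_j^2-F_{j-1}^2),\qquad F_j(0)=1.
\end{equation}
This is also the system of \cite[Theorem 4]{redlich} for $\mathrm{GREEDY}(m,2n,2)$, in cumulative form. Define
\[p_j=\nabla F_j,\quad W_j=1-F_j,\quad S_j=\sum_{i\ge j}W_i,\quad\lambda_j=-\frac{F_j'}{F_j}=p_j-\frac{p_j^2}{2F_j},\quad\kappa_j=\frac1T-\lambda_j,\]
with $W_{-1}=1$, and let $\Pi_j(t)=\Pr(\Po(t)\ge j)$. The sequence $F(t)$ is the distribution function of a counter that starts at $0$ and steps up from $j$ at rate $\bar F_j\le1$. Hence $0<p_j\le W_{j-1}\le\Pi_j$ for $t>0$. Also \eqref{fluid} gives $F_0=2/T$, $\lambda_0=1/T$ and $S_0=t/2$.

\begin{lemma}\label{F}
For all $j\ge0$ and $t>0$ the following hold.
\begin{itemize}
\item[(a)] $p_{j+1}\le p_j\le2/T$, \ $0\le\lambda_j\le1/T$, \ and \ $W_j^2\le2p_jS_j$.
\item[(b)] $F_j\ge\frac14\min\{1,(j+1)/T\}$.
\item[(c)] $\kappa_jW_j\le CT^{-4/3}$.
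\item[(d)] $F_j=\min\{1,j/t\}+o(1)$ as $t\to\infty$, uniformly in $j$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\gamma_j=F_{j-1}^2/F_j$. Differentiating $\lambda_j=(F_j^2-F_{j-1}^2)/(2F_j)$ gives $\lambda_j'=-\gamma_j\nabla\lambda_j-\lambda_j^2$. So for $j\ge1$,
\[(\nabla\lambda_j)'=\gamma_{j-1}\nabla\lambda_{j-1}-(\gamma_j+\lambda_{j-1}+\lambda_j)\nabla\lambda_j,\]
where $\gamma_0=0$. These differences start nonpositive and so stay nonpositive. Thus $\lambda_j$ is nonincreasing in $j$, and $\lambda_j\le1/T$. The expression $p-p^2/(2F)$ is strictly increasing in $p\in[0,F]$ and nondecreasing in $F$. Therefore $p_j$ is nonincreasing too. It follows that $W_j^2=\sum_{i>j}p_i(W_{i-1}+W_i)\le2p_jS_j$, which completes (a).

If $F_j<1/2$, then $F_j\ge(j+1)p_j\ge(j+1)W_j^2/(2S_0)\ge(j+1)/(4t)$. This gives (b).

Next, $W_i\ge TW_i\lambda_i=\frac T2(W_{i-1}^2-W_i^2-p_i^2/F_i)$. Summing over $i\le j$,
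\[S_j\le1+\frac t2-\sum_{i\le j}W_i\le\frac T2W_j^2+\sum_{i\ge0}\frac{p_i}{F_i}\le\frac T2W_j^2+2\log T,\]
since the last sum is at most $1+\log(1/F_0)$. Together with (a), this yields
\begin{equation}\label{density}
-\frac{2}{TF_j}\le T\kappa_j-\frac2{TF_j}\le1-Tp_j\le\frac{4\log T}{TW_j^2}.
\end{equation}
So $\kappa_jW_j^2\le CT^{-2}\log T$ when $F_j\ge1/2$. The same bound holds when $F_j<1/2$. It is trivial for $T<8$, and for $T\ge8$ we bound $\kappa_j$ by $\kappa_i$ at the first index with $F_i\ge1/2$, where $W_i\ge1/4$. Multiplying by $\kappa_j\le1/T$ and taking square roots gives (c).

Finally fix $\eta>0$. By \eqref{density}, $Tp_j\ge1-o(1)$ uniformly where $F_j\le1-\eta$, and $Tp_j\le1+o(1)$ uniformly where $F_j\ge\eta$. Summing over $j$ and letting $\eta\to0$ gives (d).
\end{proof}

\section{Differences between sides}

We now show that a small difference between the sides grows linearly in time and settles into a fixed shape. When the difference is produced by the noise of the allocation, that shape is $G$.

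The drift of $b_j-a_j$ is $a_jb_{j-1}-a_{j-1}b_j$. Linearizing at $a=b=F$ gives
\begin{equation}\label{lin}
\delta_j'=F_j\delta_{j-1}-F_{j-1}\delta_j.
\end{equation}
In terms of $w_j=\delta_j/(TF_j)$, this reads
\begin{equation}\label{w}
w_j'=-F_{j-1}\nabla w_j-\kappa_jw_j.
\end{equation}
Let $Q_{s,t}$ be the solution operator of \eqref{w} from time $s$ to time $t$, and let $Q^\circ_{s,t}$ be the same operator with the $\kappa$ term removed. Consider a walk that starts at $j$ at time $t$, runs backward in time, and steps from $i$ to $i-1$ at rate $F_{i-1}$. Then $Q^\circ_{s,t}(j,\cdot)$ is its distribution at time $s$. Since $\kappa\ge0$, we have $0\le Q\le Q^\circ$ entrywise, and both operators are contractions for $\|\cdot\|$. As the rates are at most $1$, both preserve the space $c_0$ of sequences tending to zero.

Let $C_*$ be the space of continuous functions on $[0,1]$ that vanish at $1$. For $g\in C_*$ we write $g(F(t))$ for the sequence $(g(F_j(t)))_{j\ge0}$.

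\begin{lemma}\label{shape}
For every $s\ge0$ there is a positive linear contraction $\Omega_s:c_0\to C_*$ such that, for all $f\in c_0$,
\[\|Q_{s,t}f-(\Omega_sf)(F(t))\|\to0\quad\text{as }t\to\infty.\]
If $g\in C_*\cap C^2$, then $\|\Omega_s\,g(F(s))-g\|\to0$ as $s\to\infty$.
\end{lemma}
\begin{proof}
Let $g\in C_*\cap C^2$. By Taylor's formula, $g(F(t))$ satisfies \eqref{w} with an error $O(p_j^2+\kappa_jW_j)=O(T^{-4/3})$. Integrating the error gives
\begin{equation}\label{smooth}
\|Q_{s,t}\,g(F(s))-g(F(t))\|\le C_g(s+2)^{-1/3}\qquad(t\ge s).
\end{equation}
The points $F_j(t)$ become dense in $[0,1]$. So $\Omega_sf$ is unique if it exists, and all its stated properties follow from those of $Q$ and from \eqref{smooth}.

To prove existence we may assume that $s>0$ and, by density, that $f$ has finite support. Put $w(t)=Q_{s,t}f$. The sequence $W$ is a positive supersolution of \eqref{w}, so $|w_j|\le C_fW_j$. By Duhamel's formula and Lemma \ref{F}(c), $\|w(t)-Q^\circ_{r,t}w(r)\|\le C_fr^{-1/3}$ for $t\ge r\ge s$. Given $\eta>0$, we can therefore choose $r$ and a finitely supported $\tilde f$ such that $\tilde w(t)=Q^\circ_{r,t}\tilde f$ is within $\eta$ of $w(t)$ for all $t\ge r$.

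For $j\ge1$ we have
\begin{align*}
(\nabla\tilde w_j)'&=F_{j-2}\nabla\tilde w_{j-1}-F_{j-1}\nabla\tilde w_j,\\
p_j'&=F_{j-2}\,p_{j-1}-F_{j-1}\,p_j+\tfrac12(p_{j-1}^2-p_j^2).
\end{align*}
The last term is nonnegative. By comparison, there is an $L$ with $|\nabla\tilde w_j|\le Lp_j$ for all $j\ge1$ and $t\ge r$. That is, $\tilde w(t)=g_t(F(t))$ for some $L$-Lipschitz $g_t\in C_*$. By the Arzel\`a--Ascoli theorem, some $g\in C_*\cap C^2$ is within $\eta$ of $g_t$ for arbitrarily large $t$. Then \eqref{smooth} shows that $\|w(t)-g(F(t))\|\le3\eta$ for all large $t$. As $\eta\to0$ these functions $g$ form a Cauchy family, and their limit is $\Omega_sf$.
\end{proof}

We next add noise. Let $M_0,M_1,\dots$ be independent continuous Gaussian martingales with $M_j(0)=0$ and $\Var M_j(t)=2W_j(t)$. Define $Z$ and $Y$ by
\begin{equation}\label{Z}
Z_j(t)=\int_0^t(F_jZ_{j-1}-F_{j-1}Z_j)\,dr+M_j(t),
\end{equation}
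\[Y_j(t)=\frac{Z_j(t)}{TF_j(t)}=\sum_{i\le j}\int_0^tQ_{r,t}(j,i)\frac{dM_i(r)}{(r+2)F_i(r)}.\]
The noise in the last integral has variance rate
\[\nu_i(r)=\frac{2\lambda_i(r)}{(r+2)^2F_i(r)}\le\frac{\lambda_i(r)}{r+2}\le\frac1{(r+2)^2}.\]
Let $I_0=[0,1]$, and let $I_k=[2^{k-1},2^k]$ for $k\ge1$. Let $Y^k$ be the part of $Y(2^k)$ that comes from $r\in I_k$. The vectors $Y^k$ are independent.

\begin{lemma}\label{var}
With $s=2^k$,
\[\Var Y^k_j\le C\min\big\{s^{-1}(1+\min\{j,s\})^{-3/2},\ \Pi_j(s)\big\}.\]
\end{lemma}
\begin{proof}
The idea is to bound the variance by the time that two walks spend together. Let $J$ and $J^*$ be independent copies of the backward walk, started from $j$ at time $s$. Since $Q\le Q^\circ$,
\begin{equation}\label{meet}
\Var Y_j^k\le\E\int_{I_k}\mathbf 1\{J_r=J^*_r\}\,\nu_{J_r}(r)\,dr.
\end{equation}
Since $\lambda_i\le p_i$, we have $\nu_i(r)\le\Pi_i(r)/(r+2)$. Also $j-J_r$ is stochastically at most $\Po(s-r)$, so $\E\,\Pi_{J_r}(r)\le\Pi_j(s)$. This proves the second bound.

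For $j=0$ the first bound follows from $\nu_0\le(r+2)^{-2}$. Let $j\ge1$, $\ell=\min\{j,s\}$ and $\Delta=J-J^*$. Each walk makes at most $\ell$ steps in expectation. The drift of $\Delta$ is $F_{J^*-1}-F_{J-1}$. It points toward zero, so $\E\Delta^2\le2\ell$ throughout. Its size is at most $2|\Delta|/(r+2)$. Hence the drift of $|\Delta|$ is at least $-2|\Delta|/(r+2)$ when $\Delta\ne0$, and it equals $2F_{J-1}$ when $\Delta=0$. Integrating over $I_k$,
\[\E\int_{I_k}\mathbf 1\{J_r=J_r^*\}F_{J_r-1}(r)\,dr\le C\sqrt\ell.\]
If $J_r\ge\ell/8$, then $F_{J_r}\ge F_{J_r-1}\ge c\ell/s$ by Lemma \ref{F}(b), and so $\nu_{J_r}\le Cs^{-1}\ell^{-2}F_{J_r-1}$. These times contribute at most $Cs^{-1}\ell^{-3/2}$ to \eqref{meet}.

Since $F_{i-1}(r)\le2i/(r+2)$, the position $J_r$ stochastically dominates $\Bin(j,(r+2)^2/(s+2)^2)$, and hence $\Bin(j,1/4)$. So $\Pr(J_r<\ell/8)\le e^{-\ell/32}$, and the remaining times contribute at most $Cs^{-1}e^{-\ell/32}$.
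\end{proof}

By a union bound over Gaussian tails, there are random variables $\Xi_k$ with
\begin{equation}\label{Xi}
\E\,\Xi_k\le C,\qquad|Y_j^k|\le\Xi_k\sqrt{\log(j+2)\Var Y^k_j}\quad\text{for all }j.
\end{equation}
Since $\Pi_j(s)\le e^{-j}$ for $j\ge8s$, Lemma \ref{var} shows that $Y^k\in c_0$ and $\E\|Y^k\|\le C2^{-k/3}$. So the following series converges in $C_*$ almost surely.

\begin{definition}
Let $H=\sum_{k\ge0}\Omega_{2^k}Y^k$, and let $G(u)=uH(u)$.
\end{definition}

We have $Y(2^K)=\sum_{k\le K}Q_{2^k,2^K}Y^k$. Lemma \ref{shape} and dominated convergence give
\begin{equation}\label{YH}
\|Y(2^K)-H(F(2^K))\|\to0\quad\text{almost surely as }K\to\infty.
\end{equation}
In particular, $G(u)$ is the limit of $Z_{\lfloor ut\rfloor}(t)/t$ along powers of two.

\section{The number of classes}

This section proves Theorem \ref{zeros}. The main difficulty is that $G$ tends to zero at the endpoints, where its zeros might accumulate. We deal with this by dividing by a positive solution of the linear equation.

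Let $\psi$ solve \eqref{lin} with $\psi(0)=(1,0,0,\dots)$. Then $\psi_0\equiv1$, $\psi_j(t)>0$ for $t>0$, and $\psi_j(t)\sim t^j/j!$ as $t\to0$. Put $\Psi=\Omega_0(\psi(0)/2)$, which is the limiting shape of $\psi/(TF)$.

\begin{lemma}\label{psi}
The following hold.
\begin{itemize}
\item[(a)] $\Psi>0$ on $[0,1)$. For each $u<1$, we have $\psi_j\ge c_uTF_j$ whenever $j\le ut$.
\item[(b)] $\psi_j(t)\ge c\,\Pi_{j+1}(t)$ whenever $j\ge t/2$.
\item[(c)] The rates $q_j=F_j\psi_{j-1}/\psi_j$ satisfy $q_j\ge j/t$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a smooth $g\ge0$ that equals $1$ on $[0,u]$ and vanishes near $1$. For large $s$, Lemma \ref{shape} gives $\Omega_s\,g(F(s))\ge1/2$ on $[0,u]$. The sequence $g(F(s))$ has finite support, so it is at most a multiple of $\psi(s)/((s+2)F(s))$. Hence $\Psi>0$ on $[0,u]$. The second claim in (a) follows from Lemma \ref{F}(d) for large $t$, and from positivity and compactness for bounded $t$.

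For (b), note that $S_j'=\frac12(1-F_{j-1}^2)$. By Lemma \ref{F}(a), for $j\ge1$,
\[S_j'-F_jS_{j-1}+F_{j-1}S_j=\tfrac12(W_j^2-p_j^2)-p_jS_j\le0.\]
So $S$ is a subsolution of \eqref{lin} at every $j\ge1$. When $2j\le t\le2j+2$, part (a) gives $S_j\le j+1\le4TF_j\le C\psi_j$. By induction on $j$, using comparison on $[0,2j]$, we get $S_j\le C\psi_j$ for all $t\le2j+2$ with the same $C$.

To bound $S$ from below, put $\chi_j=e^{-2S_j}$. Then $\chi_0=e^{-t}$ and $\chi_j(0)=1$. Since $F_{j-1}\le e^{-W_{j-1}}$,
\[\chi_j'=(F_{j-1}^2-1)\chi_j\le\chi_{j-1}-\chi_j\qquad(j\ge1).\]
The Poisson distribution function satisfies this with equality, so $\chi_j\le1-\Pi_{j+1}$. Thus $2S_j\ge\Pi_{j+1}$, which proves (b).

For (c), we have $q_0=0$ and $(\log\psi_j)'=q_j-F_{j-1}$. Hence for $j\ge1$,
\[(\log q_j)'=q_{j-1}-q_j+p_{j-1}-\lambda_j\ge q_{j-1}-q_j.\]
If $q_{j-1}\ge(j-1)/t$, it follows that $(t^{j-1}/q_j)'\le t^{j-1}$. Since $1/q_j\to0$ as $t\to0$, integration gives $q_j\ge j/t$.
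\end{proof}

\begin{lemma}\label{ratio}
Almost surely $R=H/\Psi$ extends continuously to $[0,1]$, and has bounded variation on $[0,u]$ for every $u<1$.
\end{lemma}
\begin{proof}
If $\delta$ solves \eqref{lin}, then $v=\delta/\psi$ solves $v_j'=-q_j\nabla v_j$. So for $0<s<t$,
\begin{equation}\label{qwalk}
v_j(t)=\E\,v_J(s)=v_0(s)+\sum_{i\ge1}\nabla v_i(s)\Pr(J\ge i),
\end{equation}
where $J$ is the position at time $s$ of a backward walk that starts from $j$ at time $t$ and steps down from $i$ at rate $q_i$. This position is stochastically increasing in $j$. By Lemma \ref{psi}(c) it is stochastically at most $\Bin(j,s/t)$, and hence at most $\Po(-j\log(1-s/t))$.

Fix $f\in c_0$ and put $v_i=(s+2)F_i(s)f_i/\psi_i(s)$. Take $j=\lfloor xt\rfloor$ with $x<1$, and let $t\to\infty$. The left side of \eqref{qwalk} tends to $\Omega_sf(x)/\Psi(x)$, and the Poisson mean tends to $xs$. Writing $X$ for a $\Po(s)$ variable and $\TV$ for total variation, we obtain
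\begin{equation}\label{two}
\sup_{[0,1)}\Big|\frac{\Omega_sf}\Psi\Big|\le\E_X\max_{i\le X}|v_i|,\qquad\TV_{[0,u)}\Big(\frac{\Omega_sf}\Psi\Big)\le2\sum_{i\ge0}|v_i|\,\Pi_i(us)\quad(0<u\le1).
\end{equation}

Now take $s=2^k$ and $f=Y^k$. We have $\Pi_i(s)\le(1+(i+1)/s)\Pi_{i+1}(s)$, so Lemma \ref{psi}(b) gives
\begin{equation}\label{far}
|v_i|\le C(s+i)\,|Y_i^k|/\Pi_i(s)\qquad(i\ge s/2).
\end{equation}

We first bound the supremum. For $i\le s/2$, Lemma \ref{psi}(a) gives $|v_i|\le C\|Y^k\|$. For $i>s/2$, Lemma \ref{var} gives $\Var Y_i^k\le C\min\{s^{-5/2},\Pi_i(s)\}\le Cs^{-9/4}\Pi_i(s)^{1/10}$. By \eqref{Xi} and \eqref{far},
\[|v_i|\le C\,\Xi_k\,s^{-9/8}(s+i)\sqrt{\log(i+2)}\;\Pi_i(s)^{-19/20}.\]
The right side increases with $i$. Since $\Pr(\Pi_X(s)\le x)\le x$ for all $x\ge0$, we have $\E\,\Pi_X(s)^{-39/40}\le40$. H\"older's inequality, with exponents $39/38$ and $39$, now gives
\[\E\,\E_X\max_{i\le X}|v_i|\le Cs^{-1/9}.\]
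So the series $\sum_k\Omega_{2^k}Y^k/\Psi$ converges uniformly on $[0,1)$ almost surely.

Each term of this series has a limit at $1$. Indeed, let $f$ be $Y^k$ with its coordinates beyond $L$ set to zero. Then $\Omega_sf/\Psi$ has bounded variation on $[0,1)$ by \eqref{two}, so it has a limit at $1$. It differs from $\Omega_sY^k/\Psi$ by at most $\E_X[\max_{i\le X}|v_i|;\,X>L]$, which tends to zero as $L\to\infty$. This proves the first claim.

For the second, fix $u\in(0,1)$. As $ue^{1-u}<1$, there is a $u'\in(1/2,1)$ with $u^{u'}e^{1-u}<1$. By Lemmas \ref{psi}(a) and \ref{var},
\[\sum_{i\le u's}\E|v_i|\le C_us^{-1/2}\sum_{i\le s}(1+i)^{-3/4}\le C_us^{-1/4}.\]
For the other indices we use \eqref{far} and the inequality $\Pi_i(us)\le e^{(1-u)s}u^i\,\Pi_i(s)$. They give
\[\sum_{i>u's}\E|v_i|\,\Pi_i(us)\le C\sum_{i>u's}(s+i)e^{(1-u)s}u^i,\]
which is exponentially small in $s$. By \eqref{two}, the expected variations on $[0,u)$ are summable over $k$.
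\end{proof}

\begin{proof}[Proof of Theorem \ref{zeros}]
The idea is to view the zeros as a level set, at a level chosen independently of the function. Let $\xi=M_0(1)$ and $\rho(u)=\Cov(R(u),\xi)/\Var\xi$. This function is continuous on $[0,1]$, because $R$ is a continuous Gaussian process. By \eqref{Z} and \eqref{qwalk}, for $t>1$,
\[\frac{\Cov(Z_j(t),\xi)}{\psi_j(t)}=\int_0^1\Pr(J_r=0)\,2W_0'(r)\,dr,\]
where $J$ is the walk with rates $q$ started from $j$ at time $t$. The probability in the integral is nonincreasing in $j$. It is at least $1/e$ when $j=\lfloor ut\rfloor$, $u<1$ and $t$ is large. Let $t\to\infty$ along powers of two. By \eqref{YH} the Gaussian variables $Z_{\lfloor ut\rfloor}(t)/\psi_{\lfloor ut\rfloor}(t)$ converge to $R(u)$ almost surely, and hence in $L^2$. So $\rho$ is nonincreasing and $1/e\le\rho\le1$.

The process $\tilde R=\xi-R/\rho$ is uncorrelated with $\xi$, and so independent of it. It is continuous on $[0,1]$ and of bounded variation on each $[0,u]$ with $u<1$. The zeros of $R$ are the solutions of $\tilde R=\xi$.

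Banach's indicatrix theorem states that the variation of a continuous function equals the integral over $y$ of the number of times it takes the value $y$. So almost every value is taken by $\tilde R$ only finitely often on each $[0,u]$. Also, a function has only countably many local extreme values. Condition on $\tilde R$ and recall that $\xi$ has a density. Almost surely $\xi$ is taken finitely often on each $[0,u]$, differs from $\tilde R(0)$ and $\tilde R(1)$, and is not a local extreme value. Then $R$ has finitely many zeros in $[0,1]$, and each is a sign change. On $(0,1)$, the function $G(u)=u\Psi(u)R(u)$ has the same sign as $R(u)$. This proves the first statement. The event $\xi>\max\tilde R$ has positive probability, and on it $N=0$.

It remains to show that $N$ is unbounded. For $s=2^K$ and any nonzero $x\in\ell^1$,
\[\Var\sum_jx_jY_j(s)=\sum_i\int_0^s\Big(\sum_jx_jQ_{r,s}(j,i)\Big)^2\nu_i(r)\,dr>0,\]
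because the inner sum tends to $x_i$ as $r\to s$. The support of a centered Gaussian measure on $c_0$ is a closed subspace. By the Hahn--Banach theorem, $Y(s)$ has full support in $c_0$.

Take $g\in C_*\cap C^2$ with alternating values $\pm1$ at $k+1$ points of $(0,1)$. Choose $K$ so that $\|\Omega_s\,g(F(s))-g\|<1/4$ and $\sum_{i>K}\E\|Y^i\|<1/4$. The events $\|Y(s)-g(F(s))\|<1/4$ and $\sum_{i>K}\|Y^i\|<1/4$ are independent and have positive probability. Together they give $\|H-g\|<1$, and hence $N\ge k$.
\end{proof}

\section{From differences to classes}

We return to the allocation and prove Theorem \ref{main}. There are three stages. In the first, the difference between the sides follows the Gaussian equation. In the second, it grows to order one, and we trap the process between deterministic barriers. In the third, the classes have separated and never meet again.

Put $\eps=n^{-1/2}$ and $\tau=\eps T$. Let $t_1$ be the power of two in $[\log^3n,2\log^3n)$. Let $\hat A_t$ and $\hat B_t$ be the profiles at time $t$, with loads divided by $t$. Each bin is offered balls at rate one. So with high probability
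\begin{equation}\label{max}
\text{every load is at most }(1+o(1))t,\text{ simultaneously for all }t\ge t_1.
\end{equation}

\begin{lemma}\label{early}
The allocation up to time $t_1$ can be coupled with $H$ so that the following hold with high probability. We have $\|a-F\|+\|b-F\|=o(1)$ uniformly for $t\le t_1$. At time $t_1$, uniformly in $j$,
\[a_j=F_j\Big(1-\frac\tau2H(F_j)+o(\tau)\Big),\qquad b_j=F_j\Big(1+\frac\tau2H(F_j)+o(\tau)\Big).\]
\end{lemma}
\begin{proof}
We use Kurtz's method of strong approximation \cite[Chapter 11]{ek}. Represent the process by independent unit Poisson processes $P_j^A,P_j^B$, so that
\[a_j(t)=1-\frac1nP^A_j\big(n\Lambda^A_j(t)\big)=1-\Lambda_j^A(t)-\Gamma^A_j(t),\qquad\Lambda_j^A(t)=\int_0^t\bar b_j\nabla a_j\,dr.\]
This defines $\Gamma_j^A$, and side $B$ is treated likewise. The Koml\'os--Major--Tusn\'ady theorem \cite[Chapter 7]{ek} couples a unit Poisson process $P$ with a standard Brownian motion $\mathcal B$ so that
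\[\Pr\Big(\sup_{x\le L}|P(x)-x-\mathcal B(x)|>C\log L+y\Big)\le Ce^{-cy}\qquad(L\ge2,\ y>0).\]
Apply it independently to each process. With high probability, for both sides, all $j\le n$ and all $x,x'\le n^2$,
\begin{equation}\label{kmt}
|P_j(x)-x-\mathcal B_j(x)|\le\log^2n,\qquad|\mathcal B_j(x)-\mathcal B_j(x')|\le(1+|x-x'|)^{1/2}\log n.
\end{equation}
In particular $|\Gamma_j|\le n^{-1/2+o(1)}$ up to time $t_1$. It suffices to treat $j\le n$. For $j>n$ the claims follow from \eqref{max}, $W_j\le e^{-n}$ and $H(1)=0$.

Put $D=b-a$ and $D^+=a+b-2F$. Let $\Delta(t)$ be the largest value of $|D_j|+|D^+_j|$ for $j\le n$ up to time $t$. The drift of $a_j+b_j$ is $a_{j-1}b_{j-1}-a_jb_j$. Therefore
\begin{align*}
D_j(t)&=\int_0^t(F_jD_{j-1}-F_{j-1}D_j)\,dr+\Gamma^A_j-\Gamma_j^B+O(t\Delta^2),\\
D^+_j(t)&=\int_0^t(F_{j-1}D^+_{j-1}-F_jD^+_j)\,dr-\Gamma^A_j-\Gamma_j^B+O(t\Delta^2).
\end{align*}
The linear part of the first equation is \eqref{lin}. In the variable $e=D^+/F$, the linear part of the second is
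\begin{equation}\label{e}
e_j'=-\gamma_j\nabla e_j-\lambda_je_j,
\end{equation}
whose solution operator is a positive contraction. As $F_j\ge2/T$, both solution operators have norm at most $T$ in the original variables. So a forcing term bounded by $x$ in either integral equation changes its solution by $O(T^2x)$.

It follows that $\Delta\le n^{o(1)}(n^{-1/2}+\Delta^2)$ up to time $t_1$. Since $\Delta$ starts at zero and has jumps of size $O(1/n)$, it never reaches $n^{-1/3}$. Hence $\Delta(t_1)\le n^{-1/2+o(1)}$. This proves the first claim, and shows that $|\Lambda_j-W_j|\le n^{-1/2+o(1)}$ on both sides. By \eqref{kmt},
\[\Gamma_j=\mathcal B_j(nW_j)/n+O(n^{-3/4+o(1)}).\]

Construct $Z$ and $H$ from $M_j=\eps(\mathcal B_j^A-\mathcal B^B_j)(nW_j)$, which has the law required in \eqref{Z}. Let $Z^+$ solve the second linear equation with forcing $-\eps(\mathcal B_j^A+\mathcal B^B_j)(nW_j)$. Then $D=\eps Z+o(\eps)$ and $D^+=\eps Z^++o(\eps)$. Since $\tau F_j\ge2\eps$, \eqref{YH} gives $D_j/(\tau F_j)=H(F_j)+o(1)$ at time $t_1$.

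Finally, $Z^+/F$ solves \eqref{e} with independent noises of variance rates $2\lambda_j/F_j\le1$. So each of its coordinates has variance at most $t_1$. With high probability the largest of those with $j\le n$ has size $O(\sqrt{t_1\log n})=o(t_1)$. Thus $D_j^+/(\tau F_j)=o(1)$ at time $t_1$, and the lemma follows.
\end{proof}

After time $t_1$ we drive the allocation with fresh randomness, independent of $H$ and of the past. Each bin has its own unit Poisson point process on $(t_1,\infty)\times(0,\infty)$. It receives a ball at a point $(t,x)$ if $x$ is at most its rate just before time $t$. This completes the coupling in Theorem \ref{main}.

The second stage rests on a monotonicity peculiar to two sides: raising the loads on one side can only slow the other side down. For a smooth compactly supported $h:\R\to\R$, let $\phi^h$ be the flow of $y'=yh(y)$. Define $\Phi^h$ from it as in \eqref{Phi}.

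\begin{lemma}\label{barrier}
Fix $\tau_0>0$ and a smooth compactly supported $h$. Outside an event of probability $o(1)$, if $h>H$ on $[0,1]$ then
\[\hat A_t(u)\le\Phi^h_\tau(u)+o(1),\qquad\hat B_t(u)\ge\Phi^h_{-\tau}(u)-o(1),\]
uniformly for $t_1\le t\le\tau_0\sqrt n$ and $u\in(0,1]$.
\end{lemma}
\begin{proof}
Since $H(1)=0$, we may assume that $h(1)>0$. Constants may depend on $h$ and $\tau_0$.

We begin with an exact solution of the continuum equations. Each $\Phi_\tau^h$ is an increasing diffeomorphism of $\R$ that fixes $0$. Let $U(\cdot,\tau)$ and $V(\cdot,\tau)$ be the inverses of $\Phi^h_\tau$ and $\Phi^h_{-\tau}$. From \eqref{Phi} we get $\Phi^h_{-\tau}\circ\phi^h_\tau=\Phi^h_\tau$, so $V=\phi^h_\tau(U)$. We also get $\tau\partial_\tau\Phi^h_\tau=\phi^h_\tau-\Phi^h_\tau$. Differentiating $\Phi^h_\tau(U(y,\tau))=y$, and arguing symmetrically for $V$, gives
\begin{equation}\label{pde}
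\tau\,\partial_\tau U+(V-y)\,\partial_yU=0,\qquad\tau\,\partial_\tau V+(U-y)\,\partial_yV=0.
\end{equation}
(This is the Born--Infeld system $\partial_ta+b\,\partial_xa=\partial_tb+a\,\partial_xb=0$ in the variable $y=x/t$. Its solvability by the hodograph method is classical \cite{whitham}.)

For $y\in[0,1]$ and bounded $\tau$, the ratios $U/y$ and $V/y$ are smooth and positive, with
\begin{equation}\label{expand}
U/y=1-\tfrac\tau2h(y)+O(\tau^2),\qquad V/y=1+\tfrac\tau2h(y)+O(\tau^2).
\end{equation}
They equal $1$ at $\tau=0$, so their $y$-derivatives are $O(\tau)$.

Next we transfer this solution to the lattice. Put $U_j=U(F_j,\tau)$ and $V_j=V(F_j,\tau)$. With derivatives evaluated at $(F_j,\tau)$,
\begin{gather*}
U_j'=\eps\,\partial_\tau U-\lambda_jF_j\,\partial_yU,\qquad\nabla U_j=p_j\,\partial_yU+O(\tau p_j^2),\\
\bar V_j=\bar F_jV_j/F_j+O(\tau F_jp_j).
\end{gather*}
Using $\bar F_jp_j=\lambda_jF_j$ and \eqref{pde}, we find
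\[U_j'+\bar V_j\nabla U_j=\eps T\kappa_j\,\partial_\tau U+O(\eps F_j/T).\]
The same holds with $U$ and $V$ exchanged. If $h(F_j)>0$, then $U_j\le F_j\le V_j$, so \eqref{pde} gives $\partial_\tau U\le0\le\partial_\tau V$. If $h(F_j)\le0$, then $W_j\ge c$, so Lemma \ref{F}(c) gives $T\kappa_j\le CT^{-1/3}$. Both $\tau$-derivatives are $O(F_j)$. So in either case
\begin{equation}\label{resid}
U_j'+\bar V_j\nabla U_j\le C\eps T^{-1/3}U_j,\qquad V_j'+\bar U_j\nabla V_j\ge-C\eps T^{-1/3}V_j.
\end{equation}
Since $\lambda_j\le1/T$, we also have
\begin{equation}\label{flux}
0\le\bar V_j\nabla U_j\le(1+C\tau)U_j/T,\qquad0\le\bar U_j\nabla V_j\le(1+C\tau)V_j/T.
\end{equation}

We now add a margin to absorb these errors and the noise. For a constant $L$, set
\[\zeta=\eps T^{3/4},\qquad\mu=\tau e^{L\tau}\big((t_1+2)^{-1/5}-T^{-1/5}\big),\]
and let $\alpha_j=(1-\mu)U_j$ and $\beta_j=(1+\mu)V_j$. Both $\zeta$ and $\mu$ are nonnegative and $o(\tau)$. By \eqref{resid} and \eqref{flux}, for large $n$,
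\begin{equation}\label{subsuper}
\alpha_j'+(1+\zeta)\bar\beta_j\nabla\alpha_j\le-\Theta U_j,\qquad\beta_j'+(1-\zeta)\bar\alpha_j\nabla\beta_j\ge\Theta V_j,
\end{equation}
where
\[\Theta=\mu'-(1+C\tau)(\mu+\zeta)/T-C\eps T^{-1/3}\]
and $C$ does not depend on $L$. Take $L=C$. We have $\mu'=(1+L\tau)\mu/T+\frac15e^{L\tau}\eps T^{-1/5}$ and $\zeta/T=\eps T^{-1/4}$. Since $T\ge t_1\to\infty$, it follows that $\Theta\ge0$ for large $n$.

Finally we compare the bins with independent counters. By Lemma \ref{early} and \eqref{expand}, outside an event of probability $o(1)$, the condition $h>H$ implies that $a\ge\alpha$ and $b\le\beta$ at time $t_1$. Condition on such a state. Give each bin a \emph{shadow}, which starts at the same load and uses the same Poisson points. A shadow at load $j$ has rate $(1+\zeta)\bar\beta_j$ on side $A$, and rate $(1-\zeta)\bar\alpha_j$ on side $B$. These rates are deterministic, so the shadows are independent. Let $a^*$ and $b^*$ be their empirical distribution functions. The mean of $a^*$ solves $f_j'=-(1+\zeta)\bar\beta_j\nabla f_j$. So \eqref{subsuper} and comparison give $\E a^*\ge\alpha$, and likewise $\E b^*\le\beta$.

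We claim that with high probability
\begin{equation}\label{shadow}
a_j^*\ge(1-\zeta)\alpha_j,\qquad b^*_j\le(1+\zeta)\beta_j\qquad\text{for all }j\ge0\text{ and }t_1\le t\le\tau_0\sqrt n.
\end{equation}
Since $\alpha_j,\beta_j\ge c/T$, the Chernoff bound shows that for fixed $j$ and $t$ these inequalities hold, with $\zeta/2$ in place of $\zeta$, except with probability
\[2\exp(-cn\zeta^2/T)=2\exp(-c\sqrt T)\le2\exp(-c\log^{3/2}n).\]
Take a union bound over $j\le n$ and a time grid of spacing $1/n$. Between grid points $a_j^*$ and $b_j^*$ are monotone, while $\alpha_j$, $\beta_j$ and $\zeta$ change by factors $1+O(1/n)=1+o(\zeta)$. For $j>n$ we have $a_j^*\ge a_n^*$, $\alpha_j=(1+O(e^{-n}))\alpha_n$ and $(1+\zeta)\beta_j\ge(1+\zeta)F_j\ge1$. This proves \eqref{shadow}.

On the event \eqref{shadow}, each bin of $A$ stays at or below its shadow, and each bin of $B$ stays at or above its shadow. Indeed, as long as this holds we have $a\ge a^*\ge(1-\zeta)\alpha$ and $b\le b^*\le(1+\zeta)\beta$. So when a bin is level with its shadow, their rates are ordered in the way that preserves the relation at the next Poisson point.

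We conclude that $a_j\ge U(F_j,\tau)-o(1)$ and $b_j\le V(F_j,\tau)+o(1)$. By Lemma \ref{F}(d) we may replace $F_j$ by $j/t$ when $j\le t$. Inverting these inequalities gives the lemma, since $\partial_yU$ and $\partial_yV$ are bounded below. Where $\Phi_\tau^h(u)\ge1-o(1)$, we use \eqref{max} instead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
With high probability the $m$th ball arrives at time $(1+o(1))m/n$, uniformly for $m\ge n$. Also \eqref{Phi} gives $\|\Phi_{\pm\tau}-\Phi_{\pm\tau'}\|\le2(\tau'-\tau)/\tau'$ for $0<\tau<\tau'$. So we may work in continuous time, and for (a) it is enough to show that
\[\mathcal E(t)=\|\hat A_t-\Phi_\tau\|_1+\|\hat B_t-\Phi_{-\tau}\|_1\]
tends to zero in probability, uniformly for $t\ge\omega/2$.

First let $\omega/2\le t\le t_1$. By Lemmas \ref{early} and \ref{F}(d), both profiles converge to the identity uniformly on each $(0,u]$ with $u<1$. They are nonnegative and the sum of their integrals tends to $1$, so they converge in $L^1$. Since $\tau\to0$ in this range, $\Phi_{\pm\tau}$ also tends to the identity.

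Next fix $\tau_0$ and let $t_1\le t\le\tau_0\sqrt n$. Extend $H$ and $G$ by zero to $[1,\infty)$. Suppose that smooth functions $h$ converge to $H$ uniformly on $[0,\infty)$. The paths $\theta\mapsto\phi^h_\theta(u)$ are equicontinuous on bounded intervals, and every limit solves $y'=G(y)$. When $G(u)\ne0$, that solution is unique. By dominated convergence,
\begin{equation}\label{approx}
\sup_{|\theta|\le\tau_0+2}\|\Phi^h_\theta-\Phi_\theta\|_1\to0.
\end{equation}
Fix a countable uniformly dense family of smooth compactly supported functions, and let $\eta>0$. With probability at least $1-\eta$, a fixed finite subfamily contains functions $h^-$ and $h^+$ such that $h^-<H<h^+$ on $[0,1]$ and the supremum in \eqref{approx} is at most $\eta$ for both. Apply Lemma \ref{barrier} to $h^+$. Apply it also to $-h^-$ with the sides exchanged, which replaces $H$ by $-H$. Up to $o(1)$, we get
\[\Phi^{h^-}_\tau\le\hat A_t\le\Phi^{h^+}_\tau,\qquad\Phi^{h^+}_{-\tau}\le\hat B_t\le\Phi^{h^-}_{-\tau}.\]
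As $\eta$ is arbitrary, $\mathcal E(t)\to0$ in probability, uniformly in this range.

It remains to treat all later times. As in \cite[Theorem 10]{redlich}, the point is that a large lead with a favorable drift is unlikely ever to be lost. Choose $\eta$ small and then $\tau_0$ large. By Theorem \ref{zeros}, with probability as close to $1$ as we wish, the zeros of $G$ are more than $4\eta$ apart and
\[\|\Phi_{\pm\theta}-\Phi_{\pm\infty}\|_1\le\eta^2/8\qquad\text{for all }\theta\ge\tau_0.\]
We work on this event. Let $t_2=\tau_0\sqrt n$.

The signs of $G$ alternate. So each zero $z_i$ attracts the interval $(z_{i-1},z_{i+1})$ under either the forward or the backward flow, and the two cases alternate with $i$. Assign $i$ to side $A$ in the first case and to side $B$ in the second. Let $\mathcal C_i$ consist of the bins on that side whose rank at time $t_2$ lies in $(z_{i-1}n,z_{i+1}n)$ and whose load is then within $\eta t_2$ of $z_it_2$. We know that $\mathcal E(t_2)=o(1)$ with high probability. By Markov's inequality the load condition excludes at most $(\eta/4+o(1))n$ bins, so the size estimate in (b) holds.

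The nominal sizes of $\mathcal C_{i-1},\mathcal C_{i-3},\dots$ telescope to $z_in$. Those of $\mathcal C_{i+1},\mathcal C_{i+3},\dots$ telescope to $(1-z_i)n$. These are exactly the classes on the side opposite to $\mathcal C_i$. So as long as the classes are strictly ordered by load, every bin of $\mathcal C_i$ has rate between $z_i-\eta$ and $z_i+\eta$.

Since $t_2\gg\log n$, Poisson tail bounds and a union bound give the following with high probability. For every bin, every $t\ge t_2$ and each of the finitely many levels $x=\max\{0,z_i\pm\eta\}$, the number of points in $(t_2,t]\times(0,x]$ is within $\eta t$ of $x(t-t_2)$. Hence, up to and including the first time that the order of the classes fails, every bin of $\mathcal C_i$ has load within $2\eta t$ of $z_it$. But these bounds imply that the classes are strictly ordered. So the order never fails, and the bounds hold for all $t\ge t_2$. This proves (b), after renaming $\eta$ and $\tau_0$.

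At most $\eta n$ bins lie outside the classes, and they obey \eqref{max}. Sorting does not increase $L^1$ distances. So for all $t\ge t_2$ the profiles are within $O(\eta)$ of their values at time $t_2$, and hence $\mathcal E(t)=O(\eta)$. This completes the proof of (a).
\end{proof}

\section{Conclusion}

We have found the limiting profiles of SPLIT for every number of balls much larger than $n$. They agree with the fluid limit while $m=o(n^{3/2})$, depart from it on the scale $n^{3/2}$, and end as staircases with finitely many steps. The staircases are random, but they are decided early. By Lemma \ref{early}, $G$ can be read to within $o(1)$ from the loads after $O(n\log^3n)$ balls, when the two sides still look alike.

Several questions remain. We do not know the distribution of $N$, or the value of the monopoly probability $\Pr(N=0)$. Theorem \ref{main} allows a small fraction of exceptional bins, and it would be interesting to know whether the final ranking consists of exactly $N+2$ alternating blocks with high probability. Finally, our results concern two sides only. With $d$ sides and one option from each, a formal linearization suggests a transition at $m\asymp n^{(d+1)/2}$. We have not proved this, and the monotonicity used in Lemma \ref{barrier} is not available when $d\ge3$.

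\end{document}
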